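# A SHORT PROOF OF ARGYROS'S KANTOROVICH-TYPE THEOREM FOR NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a self-contained proof of Argyros's semilocal convergence theorem for Newton's method in Banach spaces. The theorem assumes that $F'$ and $F''$ satisfy Lipschitz conditions centred at the starting point, with constants obeying a Kantorovich-type inequality. Existence and the error bounds come from one induction on the iterates. Uniqueness, including the case of a double root of the majorant, comes from one inequality and needs no further induction. We also show that the limit belongs to the domain of $F$ except in one borderline configuration of the constants, where the original statement needs a qualification.

*Mathematics Subject Classification*: 65J15, 49M15.
*Key words and phrases*: Newton's method, Banach space, Kantorovich theorem, centre-Lipschitz condition.

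## 1. Introduction

Let $E_1,E_2$ be Banach spaces, let $D\subseteq E_1$ be convex, and let $F:D\to E_2$ be twice Fréchet differentiable. We ask when the Newton iterates

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0) \tag{1}$$

converge to a zero of $F$, and in which ball about $x_0$ that zero is unique. Open and closed balls are written $U(x_0,r)$ and $\overline U(x_0,r)$. Argyros [1, Theorem 2.3] answered both questions under the following hypothesis.

CONDITION B (Argyros [1]). The bounded inverse $\Gamma=F'(x_0)^{-1}$ exists at a point $x_0\in D$, and there are constants $a,c>0$ and $b,d\ge0$ such that, for all $x\in D$,

$$0<\|\Gamma F(x_0)\|\le a,\qquad \|\Gamma[F'(x)-F'(x_0)]\|\le c\|x-x_0\|, \tag{2}$$

$$\|\Gamma F''(x_0)\|\le b,\qquad \|\Gamma[F''(x)-F''(x_0)]\|\le d\|x-x_0\|, \tag{3}$$

and

$$2ka\le1,\qquad\text{where } k=\max\{c,\,b+2ad\}. \tag{4}$$

A second way of choosing $k$ is offered in [1], but it is contained in (4). It allows any $k\ge c$ in $[b,b+2ad]$, provided this interval lies between two positive zeros of

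$$f(t)=t(t-b)^2-2d(t-b)+2ad^2,$$

endpoints included. Suppose this holds with $d>0$. Then $f(0)>0$, so the third zero is negative and $f\le0$ between the positive zeros. This contradicts $f(b)=2ad^2>0$. Hence $d=0$ and $k=b\ge c$, as in (4).

The only further assumption in [1] is $U(x_0,1/c)\subseteq D$. It does not always put the limit of (1) in $D$.

EXAMPLE 1.1. Take $F(x)=\frac12(1-x)^2$ on $D=(-1,1)$, with $x_0=0$. All the assumptions hold with $a=\frac12$, $b=c=k=1$ and $d=0$. The iterates are $x_n=1-2^{-n}$, and $F$ has no zero in $D$.

We show that this can happen only if $d=0$ and $b=c=1/(2a)$. Apart from this necessary qualification, we prove every assertion of [1, Theorem 2.3] under its original hypotheses.

The proof in [1] follows the majorant method of Kantorovich [6], of which there are many concise or simplified accounts [2]–[4], [7], [8]. The closest to ours is that of Ferreira and Svaiter [4], whose induction hypothesis we use for existence. The scalar identities of Lemma 2.1 are classical ([9], [5]; see [4, §4.1]). We rescale $F$ so that these identities apply with no constants to carry.

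The main simplification concerns uniqueness. Both [1] and [4] pass through the iteration a second time in order to follow its distance from an arbitrary zero. We bound that distance directly by the residual, which the existence proof has already estimated. Bounds of this kind are familiar from a posteriori error analysis (cf. [10]). The observation here is that one such bound settles all cases of uniqueness together.

The only tools used are the Neumann series, the mean value inequality and the fundamental theorem of calculus.

## 2. Convergence analysis

Throughout this section Condition B holds and $U(x_0,1/c)\subseteq D$. The polynomial $p(t)=\frac k2t^2-t+a$ has the roots

$$r_1=\frac{1-\sqrt{1-2ka}}{k},\qquad r_2=\frac{1+\sqrt{1-2ka}}{k}.$$

They satisfy $0<r_1\le1/k\le r_2$ and $r_1=2a/(kr_2)\le2a$. Therefore

$$c\le k,\qquad b+dr_1\le k,\qquad U(x_0,r_1)\subseteq D. \tag{5}$$

Let $t_0=0$ and $t_{n+1}=t_n-p(t_n)/p'(t_n)$, and write

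$$u_n=r_1-t_n,\qquad v_n=r_2-t_n,\qquad h_n=t_{n+1}-t_n.$$

LEMMA 2.1. *The numbers $u_n,v_n,h_n$ are well defined and positive, $u_n\to0$, and*

$$h_n=\frac{u_nv_n}{u_n+v_n},\qquad u_{n+1}v_{n+1}=h_n^2,\qquad \frac{u_n}{v_n}=\Big(\frac{r_1}{r_2}\Big)^{2^n}. \tag{6}$$

*Proof.* Suppose $0<u_n\le v_n$, as is true for $n=0$. Then $p(t_n)=\frac k2u_nv_n$ and $p'(t_n)=-\frac k2(u_n+v_n)\neq0$, which gives the formula for $h_n$. Subtracting $h_n$ from $u_n$ and $v_n$ yields

$$u_{n+1}=\frac{u_n^2}{u_n+v_n},\qquad v_{n+1}=\frac{v_n^2}{u_n+v_n}.$$

Thus $0<u_{n+1}\le v_{n+1}$ and $u_{n+1}\le u_n/2$. The product and the quotient of these two formulas give the rest of (6). ∎

Translate so that $x_0=0$, and put

$$s=r_1+r_2=2/k,\qquad G=s\,\Gamma F.$$

The maps $F$ and $G$ have the same zeros and the same Newton iterates. By (2), (3) and (5),

$$\|G(0)\|\le r_1r_2,\qquad \|G'(x)-sI\|\le2\|x\|\ \text{ on } D,\qquad \|G''(x)\|\le2\ \text{ on } U(0,r_1). \tag{7}$$

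LEMMA 2.2. *The map $G$ satisfies*

$$\|G(y)-G(x)-G'(x)(y-x)\|\le\|y-x\|^2\qquad(x,y\in U(0,r_1)), \tag{8}$$

$$\|G(y)-G(x)\|\ge(s-\|x\|-\|y\|)\,\|y-x\|\qquad(x,y\in D). \tag{9}$$

*Proof.* For every bounded linear operator $A$ on $E_1$,

$$G(y)-G(x)-A(y-x)=\int_0^1\big[G'((1-\tau)x+\tau y)-A\big](y-x)\,d\tau .$$

For (8), take $A=G'(x)$. By (7) and the mean value inequality, the bracket has norm at most $2\tau\|y-x\|$, whose integral is $\|y-x\|$.

For (9), take $A=sI$. By (7), the bracket has norm at most $2(1-\tau)\|x\|+2\tau\|y\|$, whose integral is $\|x\|+\|y\|$. Now apply the triangle inequality. ∎

THEOREM 2.3. *Suppose that Condition B holds and $U(x_0,1/c)\subseteq D$.*

(i) *The iterates* (1) *are well defined, lie in $U(x_0,r_1)$ and converge to a point $x^*\in\overline U(x_0,r_1)$, and $F(x_n)\to0$. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^*\|\le r_1-t_n=(r_1/r_2)^{2^n}(r_2-t_n).$$

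(ii) *Every zero of $F$ that lies in $\overline U(x_0,r_1)$ or in $U(x_0,r_2)$ equals $x^*$.*

(iii) *Unless $d=0$ and $b=c=1/(2a)$, we have $x^*\in D$ and $F(x^*)=0$. In that exceptional case, $F(x^*)=0$ whenever $x^*\in D$, and so in particular if $\overline U(x_0,r_1)\subseteq D$.*

*Proof.* (i) We show by induction that $x_n$ is defined and

$$\|x_n\|\le t_n,\qquad \|G(x_n)\|\le u_nv_n. \tag{10}$$

For $n=0$ this follows from (7). If it holds for $n$, then $x_n\in U(0,r_1)$ and $\|G'(x_n)-sI\|\le2t_n<s$. By the Neumann series, $G'(x_n)$ has an inverse of norm at most $1/(s-2t_n)=1/(u_n+v_n)$. Hence $x_{n+1}$ is defined, and

$$\|x_{n+1}-x_n\|\le\frac{\|G(x_n)\|}{u_n+v_n}\le h_n. \tag{11}$$

Thus $\|x_{n+1}\|\le t_{n+1}<r_1$. Since $G(x_n)+G'(x_n)(x_{n+1}-x_n)=0$, (8) and (6) give

$$\|G(x_{n+1})\|\le h_n^2=u_{n+1}v_{n+1},$$

which completes the induction.

As $\sum_{j\ge n}h_j=u_n$, (11) shows that $x_n$ converges to a point $x^*$ with $\|x_n-x^*\|\le u_n$. In particular $\|x^*\|\le r_1$. The formula for $r_1-t_n$ is in (6), and $G(x_n)\to0$ by (10).

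(ii) Let $y\in D$ be a zero with $\delta=r_2-\|y\|\ge0$. Then $s-\|x_n\|-\|y\|\ge u_n+\delta>0$, so (9) and (10) give

$$\|y-x_n\|\le\frac{u_nv_n}{u_n+\delta}. \tag{12}$$

If $\|y\|<r_2$, the right side is at most $u_nr_2/\delta$. If $\|y\|\le r_1$, then $u_n+\delta\ge v_n$ and the right side is at most $u_n$. Either way it tends to $0$, so $y=x^*$.

(iii) If $x^*\in D$, then $F(x^*)=0$ by (i) and continuity. Suppose $x^*\notin D$. Then

$$1/c\le\|x^*\|\le r_1\le1/k\le1/c,$$

so $c=k=1/(2a)$ and $\|x^*\|=r_1=\sum_{n\ge0} h_n$. Consequently equality holds throughout (11) for every $n$. For $n=1$ this says $\|G(x_1)\|=u_1v_1=h_0^2=a^2$.

On the segment $[0,x_1]$, (3) gives $\|G''\|\le2(b+ad)/k$. The proof of (8) then yields $\|G(x_1)\|\le(b+ad)a^2/k$. Hence $b+ad\ge k\ge b+2ad$, which forces $d=0$ and $b=k$. This is the exceptional case. ∎

## 3. Applications and concluding remarks

REMARK 3.1. We list the steps that have been removed from the two closest proofs.

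The proof in [1] splits a second-order Taylor remainder around $F''(x_0)$ and estimates its parts at each step. For uniqueness it uses another such expansion and two more inductive estimates, one for each ball. For the final error bound it refers to the literature. Above, one bound on $G''$ replaces the split remainders, (12) replaces both uniqueness inductions, and the error bound is read off from (6).

One could instead start from (5) and adapt a proof of the classical Kantorovich theorem. In the simplified proof of [4], uniqueness still takes three steps:

- an estimate of how a Newton step changes the distance to an arbitrary zero (Proposition 9);
- a second induction along the iterates (Corollary 10);
- a separate exclusion of zeros with $r_1<\|y-x_0\|<r_2$ (Corollary 12).

Inequality (12) replaces all three. The first of them also serves in [4] to obtain Q-convergence rates, which are not part of the theorem considered here.

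It matters that (9) is applied before passing to the limit. The familiar comparison of $y$ with $x^*$ gives nothing when $\|y\|=\|x^*\|=r_1=r_2$, because the coefficient in (9) is then zero. At $x_n$, however, that coefficient is at least $u_n$, while the residual is at most $u_n^2$.

REMARK 3.2. The exception in (iii) concerns only the domain. By (2), $F'$ is bounded on bounded subsets of the convex set $D$, so $F$ has a unique continuous extension to $\overline D$. By (i), $x^*$ is a zero of this extension in every case.

REMARK 3.3. Parts (i) and (ii) use $F''$ only to obtain (8). Let $F$ be continuously differentiable and satisfy (2), and let $k\ge c$ be any number with $2ka\le1$ and $\overline U(x_0,r_1)\subseteq D$. If $\Gamma F'$ is $k$-Lipschitz on $U(x_0,r_1)$, the same proof gives (i), (ii) and $F(x^*)=0$. This Lipschitz bound holds in each of the following situations.

(a) $\Gamma F'$ is $k$-Lipschitz on $D$. This is the classical hypothesis of Kantorovich.

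(b) $F$ is twice differentiable, $\|\Gamma F''(x_0)\|\le b$, and $\|\Gamma[F''(x)-F''(x_0)]\|\le d_0\|x-x_0\|^q$ on $D$, where $0\le q\le1$ and $b+d_0r_1^q\le k$. This is the Hölder variant in [1, Remark 3.3], where the last inequality is printed in the opposite direction.

(c) $F$ is twice differentiable, (3) holds with $d>0$, and $f(k)\le0$. Indeed, $f(k)=2d^2\,p((k-b)/d)$, so $f(k)\le0$ implies $b+dr_1\le k$. This gives a version of the second choice of $k$ in [1] that can be used when $d>0$.
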